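# IDENTIFICATION OF ASYNCHRONOUS GENETIC NETWORKS FROM A SMALL NUMBER OF WIDELY SPACED EXPRESSION PATTERNS

Claude

*Autonomous unpublished manuscript*

Akutsu, Miyano and Kuhara (PSB99, 17-28, 1999) proved that $O(\log n)$ state transition pairs identify a Boolean network of $n$ genes with indegree at most a constant $K$. Their pairs start from uniformly random states and are one synchronous step apart, and the exponent of their running time grows with $K$. This paper studies a single uncontrolled time series of a noisy asynchronous network, observed so slowly that many switching events are missed between measurements. We assume that the indegree is at most $K$, that all switching rates lie between a constant $\delta>0$ and 1, and that each regulator changes a rate by at least $\delta$. We prove that $O(\log n)$ observations identify every such network with high probability if the waiting times are known and uniformly random in $[\tau,\tau+\Delta]$, for any fixed $\tau\ge1$ and $0<\Delta\le1$. If each gene follows a noisy Boolean rule or is resampled at a constant rate, $O(n^2\log n)$ time suffices for every fixed $K$. The constant in the number of observations is at most doubly exponential in $\tau$, and exponential growth is unavoidable. We also show that equally spaced observations can fail for every spacing of at least $4\pi$, whereas two alternating spacings with an irrational ratio suffice.

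## 1 Introduction

How many expression patterns are needed to infer a genetic network? Akutsu, Miyano and Kuhara [1] gave the answer $\Theta(\log n)$ for Boolean networks of bounded indegree $K$, using an exhaustive search that takes $O(n^{K+1}\log n)$ time. They also pointed out the limits of this answer. A real time series does not consist of independent random states, real genes switch in continuous time, and the search is slow. There is a further difficulty. Measurements are often far apart on the time scale of regulation. A gene can then be influenced, between two measurements, by many genes other than its regulators.

Several results remove some of these restrictions. Perkins and Hallett [11] showed that correlation between successive states can reduce the computation. Bento, Ibrahimi and Montanari [2] obtained logarithmic bounds for stable linear diffusions observed at short intervals. Bresler, Gamarnik and Shah [3] learned Ising models from a trajectory in which every update is recorded. For independent uniform examples, the best algorithms known to us for a general Boolean function of $K$ inputs take $n^{\Omega(K)}$ time [9,18]. Gaitonde, Moitra and Mossel [6] avoided this cost for the Glauber dynamics of Markov random fields, again with every update recorded. For Ising models they later needed only the record of all actual changes of state [7].

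Slow observation has mostly been studied for systems of fixed size. Different Markov chains can agree at equally spaced times [14], and random observation times are a classical remedy [5,12]. In quantum Hamiltonian learning, where initial states are prepared by the experimenter, there are methods based on interpolation in time [15] and recent methods for long evolution times [4,13]. We know of no earlier logarithmic bound for general nonlinear networks observed along one trajectory at long intervals.

This paper gives such a bound for networks with bounded indegree, rates bounded above and below, and regulators of non-negligible effect. No assumption is made on the outdegree, feedback loops, initial state or mixing time. With randomly jittered waiting times, $O(\log n)$ observations suffice however large the fixed minimum waiting time is (Theorem 1). For noisy Boolean rules and probabilistic rules, including parity rules and Glauber dynamics, the running time is $O(n^2\log n)$ for every fixed $K$ (Theorem 2). Theorem 3 is a lower bound, and Theorems 4 and 5 concern periodic schedules.

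The proof has two parts. First, analytic continuation turns slow observations into statistics of very rapid sequences of switches, although these sequences are never seen. Second, we combine such statistics to test one gene at a time. The idea of combining short sequences to obtain a square is due to [6,7]. Closed sequences alone can miss mutual regulation, as in a toggle switch. We detect it through a commutator involving the total switching rate, and prove that the resulting tests cannot all vanish on a true regulator.

## 2 Asynchronous Network and Its Identification

### 2.1 Asynchronous Network

A *state* is a vector $x\in\{-1,1\}^n$, and $x^i$ is $x$ with gene $i$ switched. For a function $\phi$ of the state, put $\nabla_i\phi(x)=\phi(x^i)-\phi(x)$ and $\|\phi\|=\max_x|\phi(x)|$. We call $\phi$ *odd in* $x_i$ if $\phi(x^i)=-\phi(x)$. Every $\nabla_i\phi$ is odd in $x_i$. A *pattern* on a set of genes is an assignment of values to them, and $1_a$ is the indicator of the pattern $a$.

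Gene $i$ switches at rate $c_i(x)$. A gene $j\ne i$ is a *regulator* of $i$ if $\nabla_jc_i\not\equiv0$. The rate may also depend on $x_i$. Fix $K\ge1$ and $0<\delta\le1/8$. Throughout, a *network* is a list $(c_1,\dots,c_n)$, with $n>K$, such that:

- $\delta\le c_i(x)\le1$ for all $i$ and $x$;
- each gene has at most $K$ regulators;
- $\|\nabla_jc_i\|\ge\delta$ whenever $j$ regulates $i$.

This is a continuous time Bayesian network [10], of the kind used in asynchronous Boolean modeling [16]. It can be realized by giving each gene a Poisson clock of rate 1. Each ring carries a uniform mark in $[0,1]$, and the gene switches if the mark is at most its current rate. The generator and the transition operators are
$$L=\sum_ic_i\nabla_i,\qquad P_s=e^{sL}.$$
Thus $P_s\phi(x)$ is the mean of $\phi$ a time $s$ after the state $x$, and $\|P_s\phi\|\le\|\phi\|$ for $s\ge0$.

Two kinds of genes are of particular interest.

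A gene is **Boolean** if $c_i$ takes at most two values. The main example is a gene with a Boolean rule $f_i$, which switches at rate $\beta_i$ when $x_i\ne f_i(x)$ and at a noise rate $\alpha_i\le\beta_i-\delta$ otherwise.

A gene is **probabilistic** if $c_i(x)+c_i(x^i)$ is constant. Such a gene is resampled at a constant rate, from a distribution determined by its regulators. Glauber dynamics is of this kind.

### 2.2 Identification Problem

The network starts in an arbitrary state. After waiting times $s_1,\dots,s_m$ we observe the states $X_1,\dots,X_m$. The waiting times are known, and nothing is seen in between. Fix an accuracy $0<\varepsilon<\delta/4$.

**IDENTIFICATION:** Given these data, output the regulators of every gene $i$ and a function $\hat c_i$ with $\|\hat c_i-c_i\|\le\varepsilon$.

In the main example above, $\hat c_i$ determines $f_i$ exactly, except that the rules $x_i$ and $-x_i$ both give a constant rate.

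In *jittered observation*, the waiting times are independent of the network and of each other, and uniform on $[\tau,\tau+\Delta]$, where $\tau\ge1$ and $0<\Delta\le1$. Constants in upper bounds may depend on $K,\delta,\varepsilon,\Delta$ and $\tau$, but never on $n$ or the network. Running time counts arithmetic operations, including evaluations of fixed weight functions.

## 3 Identification Algorithm

### 3.1 Algorithms

We identify a function with the operator of multiplication by it. A *word of size* $d$ is an operator
$$W=\phi_0L\phi_1L\cdots L\phi_r,\qquad 0\le r\le d,$$
where each $\phi_l$ depends on at most $d$ genes and $\|\phi_l\|\le1$. Divide the observations into blocks of length $d+1$, and let $\nu$ be the empirical distribution of the first states of the blocks. Section 3.2 constructs an estimate $\mathrm{est}(W)$ of the mean $\nu(W1)$. It takes $O(m)$ time and extends linearly to combinations of words.

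Define $T_k\phi(x)=c_k(x)\phi(x^k)$. Direct calculation gives
$$T_k=\tfrac12(L-x_kLx_k).$$
Hence products of the operators $T_k$ are combinations of words, even though the rates are unknown.

To *solve $i$ on a set* $C\ni i$, compute the table $\mathrm{est}(1_aT_i)/\mathrm{est}(1_a)$ over the patterns $a$ on $C$. Declare $j\in C\setminus\{i\}$ a regulator if switching $j$ changes some entry by at least $\delta/2$. Obtain $\hat c_i$ by fixing the remaining genes of $C\setminus\{i\}$ at 1 and truncating the values to $[\delta,1]$.

The first algorithm is an exhaustive search in the manner of [1].

**Algorithm A.** For each $i$, find the set $C$, consisting of $i$ and $K$ other genes, that maximizes $\sum_a\mathrm{est}(1_aT_i)^2/\mathrm{est}(1_a)$. Solve $i$ on $C$.

The second algorithm uses closed sequences of switches. For $k\neq i$, each of the following operators is multiplication by a function:
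$$\begin{aligned}
p_k&=T_kT_k=c_k(x)\,c_k(x^k),\\
Q_{ik}&=T_iT_kT_kT_i=c_i(x)\,c_k(x^i)\,c_k(x^{ik})\,c_i(x^i),\\
Q'_{ik}&=T_kT_iT_kT_i=c_k(x)\,c_i(x^k)\,c_k(x^{ik})\,c_i(x^i).
\end{aligned}$$
Put $u_k=\ln c_k$ and
$$\kappa_{ik}=\ln(Q_{ik}/Q'_{ik})=\nabla_iu_k-\nabla_ku_i .$$
The operators $T_i$ and $T_k$ commute exactly when $\kappa_{ik}\equiv0$.

For an operator $B$, put $Y_j(B)=-(T_jB-BT_j)^2$. If $B$ is multiplication by $y$, then $T_jB-BT_j=(\nabla_jy)T_j$, and therefore
$$Y_j(B)1=(\nabla_jy)^2p_j.\tag{1}$$
This tests whether $y$ depends on gene $j$ without knowing its other inputs.

Let $R=10(K+1)^2$ and $\mu=\frac12(\delta/e)^R$. An operator $Y$ *passes at level* $\theta$ if $\mathrm{est}(Y)>\mu\theta/2$. The positive constants $\gamma$ and $\rho$ are chosen in Section 3.3.

**Algorithm B.**

(1) Form a graph $\Gamma$ by joining $i<k$ if $(Q_{ik}-Q'_{ik})^2$ passes at level $\delta^8\rho^2$. Let $U$, the set of unsolved genes, contain all genes.

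(2) Choose $i\in U$ whose set $N$ of $\Gamma$-neighbors in $U$ has at most $2K$ elements.

(3) For each $j\in U\setminus\{i\}$, let $Z$ be the set of solved genes recorded as regulators of genes in $\{i,j\}\cup N$. Put
$$M=L-\sum_{k\in N}T_k-\sum_{k\in Z}(T_k-\hat c_k),\qquad A=(MT_i-T_iM)T_i .\tag{2}$$
Mark $j$ if $Y_j(B)$ passes at level $\delta^2\gamma^2$ for $B=A$, or for some $B\in\{p_k,Q_{ik},Q'_{ik}\}$ with $k\in N$.

(4) Solve $i$ on the set $C$ consisting of $i$, $N$, the recorded regulators of $i$, and the genes just marked.

(5) Remove $i$ from $U$. For each $j\in U$, record $i$ as a regulator of $j$ if $\big(\hat c_i(x)Q_{ji}-\hat c_i(x^j)Q'_{ji}\big)^2$ passes at level $\delta^{10}$. If $U$ is not empty, return to STEP (2).

The algorithm stops with failure if STEP (2) is impossible, if $|C|>R$, or if some gene receives more than $K$ regulators.

### 3.2 Analysis of the Estimates

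We first express $L$ through transitions over long times. The factorial bound in the proof is standard for interacting particle systems (see [8] for background). The cost of analytic continuation along a strip is discussed in [17].

**Lemma 1.** Let $\tau>0$, $0<\Delta\le1$, $D\ge K$ and $0<\eta\le1/2$, and let $s$ be uniform on $[\tau,\tau+\Delta]$. There are bounded functions $\omega_0,\omega_1$, depending only on these parameters, such that
$$\big\|\mathbb E[\omega_0(s)P_s\phi]-\phi\big\|\le\eta\|\phi\|,\qquad \big\|\mathbb E[\omega_1(s)P_s\phi]-L\phi\big\|\le\eta\|\phi\|$$
for every network and every $\phi$ depending on at most $D$ genes. For fixed $D$ and $\Delta$, we have $\ln(1+\sup|\omega_1|)\le e^{O(\tau+1)}\ln^2(1/\eta)$.

(Proof) Let $\|\phi\|\le1$. Expand $L^k\phi$ into products of the operators $c_i\nabla_i$, each of norm at most 2. After $l$ factors, a term depends on at most $D+lK\le D(l+1)$ genes, and only these genes contribute to the next factor. Hence
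$$\|L^k\phi\|\le(2D)^kk!.$$
Fix $x$ and let $F(z)=(e^{zL}\phi)(x)$. For $t\ge0$ we have $|F^{(k)}(t)|\le\|P_tL^k\phi\|\le(2D)^kk!$. By Taylor expansion, $|F|\le2$ within distance $1/(4D)$ of $[0,\infty)$. This includes the half-strip $\mathrm{Re}\,z>-h$, $|\mathrm{Im}\,z|<h$, where $h=1/(8D)$.

Put
$$\sigma(z)=\sinh\frac{\pi(z+h)}{2h},\qquad g(z)=\frac{\sigma(z)-\sigma(0)}{\sigma(z)+\sigma(0)}.$$
Then $g$ maps the half-strip conformally onto the unit disc, with $g(0)=0$. On $[0,\tau+1]$, both $1-g$ and $g'$ are at least some $\lambda=e^{-O(D(\tau+1))}$. Let $G=F\circ g^{-1}$.

For an integer $q$ and $\xi\in[0,1)$, take the nodes $t_l=\tau+(l-1+\xi)\Delta/q$ for $1\le l\le q$. Put $a_l=g(t_l)\in(0,1)$ and
$$\Pi(v)=\prod_l\frac{v-a_l}{1-a_lv},\qquad e_l(v)=\frac{\Pi(v)}{\Pi'(a_l)(v-a_l)}.$$
Apply the residue theorem to $G(z)/(\Pi(z)(z-v))$ on circles approaching the unit circle, where $|\Pi|=1$. For $|v|\le1/2$ this gives
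$$\Big|G(v)-\sum_lF(t_l)e_l(v)\Big|\le4|\Pi(v)|\le4e^{-q\lambda/6}.$$
The last inequality follows from
$$\Big|\frac{v-a}{1-av}\Big|^2=1-\frac{(1-|v|^2)(1-a^2)}{|1-av|^2}\le1-\frac{1-a}3 .$$
Now $F(0)=G(0)$ and $F'(0)=g'(0)G'(0)$. By Cauchy's estimate, the real weights $e_l(0)$ and $g'(0)e_l'(0)$ recover these two values with error at most $\eta$, for some $q=O(\lambda^{-1}\ln(D/\eta))$.

Define $\omega_0(t_l)$ and $\omega_1(t_l)$ to be $q$ times the respective weights. Uniform choices of $l$ and $\xi$ give a uniform $s$, so the two estimates follow. Finally, $|\Pi'(a_l)|\ge\prod_{k\ne l}|a_l-a_k|\ge(\lambda\Delta/q)^q$, and $|\Pi(v)/(v-a_l)|\le2$ for $|v|\le1/2$. This gives the bound on $\omega_1$. □

**Proposition 1.** Fix $d$ and $\eta>0$. With $O(\log n)$ jittered observations, the following hold with probability at least $1-1/n$:

(i) every pattern on at most $R$ genes has $\nu$-probability at least $\mu$;

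(ii) $|\mathrm{est}(W)-\nu(W1)|\le\eta$ for all words $W$ of size $d$ simultaneously.

With the other parameters fixed, the constant in $O(\log n)$ is at most $\exp(\exp(O(\tau)))$.

(Proof) (i) Condition on the history up to one time unit before an observation. The observation shows a given pattern if, during that unit, the clocks of the genes that already agree with it do not ring, and each other clock in the pattern rings once with a mark at most $\delta$. This has probability at least $(\delta/e)^R$. Apply Azuma's inequality and a union bound over the $n^{O(1)}$ patterns.

(ii) We may assume $\eta\le1/2$. For $1\le l\le r$, let $\psi_l=\phi_lL\cdots L\phi_r1$. If $\phi$ depends on $k$ genes, then $L\phi$ depends on at most $(K+1)k$ genes and $\|L\phi\|\le2k\|\phi\|$. So there is a constant $D\ge K$, depending only on $d$ and $K$, such that each $\psi_l$ depends on at most $D$ genes and $\|\psi_l\|\le D$.

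Choose $\omega^{(1)},\dots,\omega^{(d)}$ in this order. The function $\omega^{(l)}$ is the $\omega_1$ of Lemma 1 for the accuracy $\eta/(2dDb_1\cdots b_{l-1})$, where $b_k=1+\sup|\omega^{(k)}|$. Define $\mathrm{est}(W)$ as the average, over the first indices $t$ of the blocks, of
$$\phi_0(X_t)\prod_{l=1}^r\omega^{(l)}(s_{t+l})\,\phi_l(X_{t+l}).$$
Let $\Omega_l=\mathbb E[\omega^{(l)}(s)P_s]$. Given the history up to $X_t$, this product has mean $(\phi_0\Omega_1\phi_1\cdots\Omega_r\phi_r1)(X_t)$. Moreover,
$$\phi_0\Omega_1\phi_1\cdots\Omega_r\phi_r1-W1=\sum_{l=1}^r\phi_0\Omega_1\cdots\Omega_{l-1}\phi_{l-1}(\Omega_l-L)\psi_l ,$$
and the right side has norm at most $\eta/2$.

The deviations from the conditional means are martingale differences bounded by $2b_1\cdots b_d$. Each $\phi_l$ is a combination of at most $2^d$ pattern indicators, with coefficients in $[-1,1]$. By multilinearity, it suffices to bound the average deviation by $\eta2^{-d(d+1)-1}$ for the $n^{O(1)}$ words made of indicators. Azuma's inequality achieves this with $O((b_1\cdots b_d)^2\log n)$ blocks. Since $d$ is fixed, repeated use of Lemma 1 gives $\ln b_l\le e^{O(\tau)}$. □

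Because (ii) holds for all words at once, the algorithms may choose words using the data.

### 3.3 Analysis of the Algorithms

Suppose that $|C|\le R$ and that $C$ contains $i$ and all its regulators. Since $T_i1=c_i$, we have $\nu(1_aT_i1)/\nu(1_a)=c_i(a)$. So, for $\eta$ small enough, solving $i$ on $C$ gives the exact regulators and any prescribed constant accuracy.

**Theorem 1.** For every network, Algorithm A solves IDENTIFICATION from $O(\log n)$ jittered observations with probability at least $1-1/n$, in $O(n^{K+1}\log n)$ time. With the other parameters fixed, the constant in $O(\log n)$ is at most $\exp(\exp(O(\tau)))$.

(Proof) Assume the conclusions of Proposition 1. With exact means, the score of $C$ is
$$\nu(c_i^2)-\nu\big((c_i-\nu(c_i\mid x_C))^2\big).$$
The second term is zero if $C$ contains all regulators of $i$. If $C$ misses a regulator, there are two patterns on $C$ together with the regulators that agree on $C$ and whose rates differ by at least $\delta$. Each has probability at least $\mu$, so the second term is at least $\mu\delta^2/2$. For a small enough constant $\eta$, a maximizing set therefore contains all regulators. There are $O(n^{K+1})$ estimates in total. □

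For the rest of this subsection, every gene is Boolean or probabilistic. Let $r_k$ be the sum of the two values of $c_k$ in the first case (any positive number if $c_k$ is constant), and the constant $c_k(x)+c_k(x^k)$ in the second.

**Lemma 2.** Let $l\ne k$. If $\nabla_lp_k\equiv0$, then $\nabla_lc_k$ is odd in $x_k$ and
$$\nabla_lc_k=r_k\tanh(\tfrac12\nabla_lu_k).$$
The hypothesis holds whenever $\kappa_{lk}\equiv0$.

(Proof) For both kinds of genes, the product $p_k(x)$ determines the unordered pair $\{c_k(x),c_k(x^k)\}$. So switching $l$ either fixes both members of this pair or exchanges two distinct members whose sum is $r_k$. Both conclusions follow, using $(b-a)/(b+a)=\tanh(\frac12\ln(b/a))$.

If $\kappa_{lk}\equiv0$, then $\nabla_lu_k=\nabla_ku_l$ is odd in $x_k$. This says that $\nabla_l\ln p_k\equiv0$. □

The next lemma shows that no regulator escapes all the tests.

**Lemma 3.** There is $\gamma>0$, depending only on $K$ and $\delta$, with the following property. Let $j$ regulate $i$, let $H\ni i$ be a set of at most $3K+1$ genes, and put
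$$w=\sum_{k\in H}\nabla_ic_k,\qquad y=p_iw .$$
Then at least one of the following holds:

(a) $\|\kappa_{ij}\|\ge\gamma$;

(b) $\|\nabla_jy\|\ge\gamma$;

(c) for some $k\in H\setminus\{i\}$, we have $\|\kappa_{ik}\|\ge\gamma$ and $\|\nabla_jB\|\ge\gamma$ for some $B\in\{p_k,Q_{ik},Q'_{ik}\}$.

(Proof) The statement involves boundedly many rate tables. Up to relabeling there are finitely many wirings, and for each wiring the admissible tables form a compact set. If no $\gamma$ works, a subsequential limit gives an example in which $j$ regulates $i$, $\kappa_{ij}\equiv0$, $\nabla_jy\equiv0$, and each $k\in H\setminus\{i\}$ satisfies
$$\kappa_{ik}\equiv0\qquad\text{or}\qquad\nabla_jp_k\equiv\nabla_jQ_{ik}\equiv\nabla_jQ'_{ik}\equiv0 .$$
We derive a contradiction.

By Lemma 2, $\nabla_jp_i\equiv0$, and hence $\nabla_jw\equiv0$. Put $v=\nabla_ju_i$. Both alternatives give $\nabla_j\kappa_{ik}\equiv0$, that is,
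$$\nabla_i\nabla_ju_k=\nabla_kv.\tag{3}$$
This also holds trivially for $k=i$.

For every $k\in H$, the function $p_k$ is independent of $x_l$ for some $l\in\{i,j\}\setminus\{k\}$. Take $l=j$ when $k=i$, take $l=i$ when $\kappa_{ik}\equiv0$ (which covers $k=j$), and take $l=j$ otherwise. Apply Lemma 2 with this $l$, and then take the difference in the other index of $\{i,j\}$. Since $\tanh$ is increasing, $h_k=\nabla_i\nabla_jc_k$ has the same sign as $\nabla_i\nabla_ju_k$ at every state. It is also odd in $x_k$. By (3),
$$0\le\sum_xh_k\,\nabla_i\nabla_ju_k=\sum_xh_k\,\nabla_kv=-2\sum_xh_kv .$$
Summing the right side over $k\in H$ gives $-2\sum_x(\nabla_jw)v=0$. So the expression vanishes for each $k$.

For $k=i$, both $\nabla_jc_i$ and $v$ are odd in $x_i$, and the expression equals $4\sum_x\nabla_jc_i\,\nabla_ju_i$. This is positive because $j$ regulates $i$, a contradiction. □

We now show that the operator $A$ gives access to $y$, even when $i$ regulates very many solved genes.

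**Lemma 4.** For every $\theta>0$ there is $\rho_0\in(0,\delta]$, depending only on $K,\delta,\theta$, such that the following holds for $0<\rho\le\rho_0$. Let $i\ne j$ belong to a set $U$, and suppose that:

- $N\subseteq U\setminus\{i\}$ has at most $2K$ elements and contains every $k\in U\setminus\{i\}$ with $\|\kappa_{ik}\|\ge\rho$;
- $Z$ is the set of regulators outside $U$ of the genes in $\{i,j\}\cup N$;
- for $k\in Z$, the function $\hat c_k$ depends only on $k$ and its regulators, and $\|\hat c_k-c_k\|\le\rho$.

Let $H$ consist of $i$ and the genes of $U$ regulated by $i$. Then $|H|\le3K+1$. With $y$ as in Lemma 3 and $A$ as in (2),
$$\|Y_j(A)1-(\nabla_jy)^2p_j\|\le\theta .$$

(Proof) If $i$ regulates $k$ but $k$ does not regulate $i$, then $\|\kappa_{ik}\|=\|\nabla_iu_k\|\ge\delta\ge\rho$. So $H$ is contained in the union of $\{i\}$, $N$ and the regulators of $i$. This bounds $|H|$.

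First consider the exact case, in which $\hat c_k=c_k$ for $k\in Z$ and $\kappa_{ik}\equiv0$ for $k\in U\setminus(N\cup\{i\})$. Then
$$M=\sum_{k\in U\setminus N}T_k-\sum_{k\in U}c_k+\sum_{k\notin U\cup Z}c_k\nabla_k .$$
Let $\mathcal F$ be the algebra of functions depending only on $U\cup Z$. It is preserved by $T_i$ and $T_j$. The first sum commutes with $T_i$, and the third annihilates $\mathcal F$. The commutator of $-\sum_{k\in U}c_k$ with $T_i$ is $wT_i$. Hence $A\phi=wT_i^2\phi=y\phi$ for $\phi\in\mathcal F$.

Also $y\in\mathcal F$. Indeed, $c_k\in\mathcal F$ for $k\in\{i\}\cup N$. For the other $k\in H$, Lemma 2 gives
$$\nabla_ic_k=r_k\tanh(\tfrac12\nabla_iu_k)=r_k\tanh(\tfrac12\nabla_ku_i)\in\mathcal F .$$
So $A$ acts as multiplication by $y$ throughout the evaluation of $Y_j(A)1$, and (1) gives equality.

In the general case, $Y_j(A)$ is a combination of words with at most eight factors $L$. Thus $Y_j(A)1$ involves only the rates of genes at most eight regulatory steps upstream of $\{i,j\}\cup N\cup Z$. Give all other genes a constant rate, and delete those that regulate no remaining gene. This preserves the hypotheses and both functions being compared, and leaves a bounded number of genes.

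If the lemma failed along a sequence $\rho\to0$, we could therefore fix the wiring and the sets $U,N,Z$ on a subsequence and let all tables converge. Both functions are polynomials in the table entries. The limit would contradict the exact case. □

**Theorem 2.** For every network whose genes are Boolean or probabilistic, Algorithm B solves IDENTIFICATION from $O(\log n)$ jittered observations with probability at least $1-1/n$, in $O(n^2\log n)$ time. With the other parameters fixed, the constant in $O(\log n)$ is at most $\exp(\exp(O(\tau)))$.

(Proof) Take $\gamma$ from Lemma 3 and $\rho_0$ from Lemma 4 with $\theta=\mu\delta^2\gamma^2/4$. Let
$$\rho=\min\{\rho_0,\ \gamma,\ \varepsilon,\ \mu\delta^{10}/16\}.$$
Every operator estimated by the algorithm is a bounded combination of words of a size $d$ depending only on $K$. Choose $\eta$ so that each test at level $\theta$ has estimation error less than $\mu\theta/4$, and each table on at most $R$ genes is accurate to within $\rho$. None of these constants depends on $\tau$. Assume the conclusions of Proposition 1.

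We use the following observation. Suppose that $Y^*\ge0$ depends on at most $R$ genes and $\|Y1-Y^*\|\le\mu\theta/4$. Since $\nu(Y^*)\ge\mu\|Y^*\|$, the operator $Y$ passes at level $\theta$ if $\|Y^*\|\ge\theta$. It fails if $Y^*\equiv0$.

We have $|Q_{ik}-Q'_{ik}|\ge\delta^4|\kappa_{ik}|$. So $\Gamma$ contains every pair with $\|\kappa_{ik}\|\ge\rho$, and only pairs in which one gene regulates the other. Every set $U$ therefore spans at most $K|U|$ edges, and STEP (2) is always possible.

Suppose inductively that the solved genes have the correct regulators and rates accurate to within $\rho$, and that all regulation from solved to unsolved genes is correctly recorded. Then Lemma 4 applies in STEP (3), with the same $H$ and $y$ for every $j$.

Let $j\in U$ regulate $i$, and apply Lemma 3. In case (a), $j\in N$. In case (b), $j$ is marked by Lemma 4, since $p_j\ge\delta^2$. In case (c), $k\in N$ and $j$ is marked by (1). Thus $C$ contains every regulator of $i$.

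Conversely, a gene is marked only if $y$, or one of $p_k,Q_{ik},Q'_{ik}$ with $k\in N$, depends on it. Hence
$$|C|\le1+3K+(3K+1)(K+1)+2K(2K+2)\le R,$$
and STEP (4) solves $i$ correctly.

For STEP (5), the definitions give
$$c_i(x)Q_{ji}-c_i(x^j)Q'_{ji}=-c_i(x)\,c_i(x^j)\,c_i(x^{ij})\,c_j(x^j)\,\nabla_ic_j(x).$$
The square of this function has norm at least $\delta^{10}$ if $i$ regulates $j$, and is zero otherwise. Replacing $c_i$ by $\hat c_i$ changes the square by at most $4\rho\le\mu\delta^{10}/4$. So the new records are correct, which completes the induction.

STEP (1) uses $O(n^2)$ estimates, and each of the $n$ rounds uses $O(n)$. Each estimate takes $O(\log n)$ time. □

### 3.4 Information Theoretic Lower Bound

Consider two Boolean genes with the rules $f_1=-x_2$ and $f_2=x_1$ and common rates $\alpha<\beta$. This negative feedback loop is a walk on a cycle of four states, with forward rate $\beta$ and backward rate $\alpha$. Its eigenvectors are the characters of $\mathbb Z_4$, and its eigenvalues are
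$$0,\qquad-(\alpha+\beta)\pm\sqrt{-1}\,(\beta-\alpha),\qquad-2(\alpha+\beta).\tag{4}$$

**Theorem 3.** Suppose that the waiting times are at least $\tau$ and are chosen independently of the network and its trajectory. For large $n$, identifying every network of Boolean genes with probability at least $1/2$ requires $\Omega(e^{3\tau}\log n)$ observations, with an absolute constant.

(Proof) Let $n$ be even; otherwise add one unregulated gene, whose observations carry no information. Match the first half of the genes to the second half uniformly at random. Make each pair a loop with $\alpha=1/2$ and $\beta=1$, and fix the initial state.

By (4), the law of a pair, given the previous observation, has $\chi^2$-divergence at most $3e^{-3\tau}$ from uniform. The same bound holds for relative entropy. By the chain rule, the observations carry at most $\frac32mne^{-3\tau}$ nats about the matching. There are $(n/2)!$ matchings, so Fano's inequality requires $\Omega(n\log n)$ nats. □

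## 4 Periodic Observation Times

### 4.1 One Waiting Time

Some irregularity in the schedule is necessary. The following is an instance of the aliasing phenomenon of [14].

**Theorem 4.** For every $\tau\ge4\pi$ there are two networks of Boolean genes with different wirings that cannot be distinguished by any number of observations at multiples of $\tau$.

(Proof) Some multiple $\theta$ of $2\pi/\tau$ lies in $[1/8,5/8]$. Take the loop with $\alpha=1/8$ and $\beta=\alpha+\theta$. Compare it with two unregulated genes, each of rate $(\alpha+\beta)/2$. The second generator has the same eigenvectors, and its eigenvalues are the real parts of (4). Since $\tau\theta\in2\pi\mathbb Z$, the two operators $P_\tau$ coincide. Further unregulated genes may be added to both networks. □

### 4.2 Two Waiting Times

Two suitable waiting times are already enough. We first need a standard locality estimate.

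**Lemma 5.** Let $\phi$ depend on a set of at most $d$ genes, with $\|\phi\|\le1$, and let $0\le s\le t$. If $x$ and $x'$ agree on all genes at most $r$ steps upstream of this set, then
$$|P_s\phi(x)-P_s\phi(x')|\le2dte^{Kt}/r.$$

(Proof) Use the same clocks for both initial states. Explore backward from time $s$, starting with the given set and adding the regulators of an explored gene whenever its clock rings. The explored set is dominated by a branching process in which each particle adds $K$ particles at rate 1. So the expected number of rings met is at most $dte^{Kt}$. If at most $r$ rings are met, the two final values of $\phi$ agree. Apply Markov's inequality. □

For two networks on the same genes, with transition operators $P_s$ and $P'_s$, let $E(s,d)$ be the maximum of $\|P_s\phi-P'_s\phi\|$ over functions $\phi$ of at most $d$ genes with $\|\phi\|\le1$.

**Proposition 2.** Let $a,b>0$ with $a/b$ irrational. There are $d$ and $\theta>0$, independent of $n$, such that $E(a,d)\le\theta$ and $E(b,d)\le\theta$ imply $\|c_i-c_i'\|\le\varepsilon$ for all $i$.

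(Proof) Otherwise there is a sequence of pairs of networks with $\max_i\|c_i-c'_i\|>\varepsilon$, along which $E(a,d)$ and $E(b,d)$ tend to zero for every $d$. Let $\Lambda$ be the set of $s>0$ such that $E(s,d)\to0$ for every $d$.

We claim that if $s<t$ belong to $\Lambda$, then so does $t-s$. Let $\psi$ depend on $d$ genes, with $\|\psi\|\le1$, and fix a small $\eta>0$. By Lemma 1, $\psi$ is within $\eta$ of $P_s\chi$, where
$$\chi=\int_0^1\omega_0(s+\xi)P_\xi\psi\,d\xi.$$
By Lemma 5, $\chi$ is within $\eta$ of a function $\phi$ whose norm and number of inputs are bounded independently of the network and of $\psi$. Thus $\|\psi-P_s\phi\|\le2\eta$, and
$$\|P_{t-s}\psi-P'_{t-s}\psi\|\le4\eta+\|P_t\phi-P'_t\phi\|+\|P'_s\phi-P_s\phi\| .$$
The last two terms tend to zero uniformly in $\psi$. As $\eta$ is arbitrary, the claim follows.

Euclid's algorithm applied to $a$ and $b$ now gives arbitrarily small elements $s\in\Lambda$. Since $Lx_i=-2x_ic_i$ and $\|L^2x_i\|=O(1)$,
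$$2\|c_i-c'_i\|\le E(s,1)/s+O(s).$$
Taking $s$ small and then passing along the sequence gives a contradiction. □

**Theorem 5.** Fix $a,b\ge1$ with $a/b$ irrational, and let the waiting times alternate between $a$ and $b$. For every network, $O(\log n)$ observations suffice for IDENTIFICATION with probability at least $1-1/n$. The constant may depend on $a$ and $b$, and no bound on the running time is claimed.

(Proof) Take $d$ and $\theta$ from Proposition 2. By Lemma 5 there is a constant $R'$ with the following property. For any two networks, any $s\in\{a,b\}$ and any $\phi$ of at most $d$ genes with $\|\phi\|\le1$, there is a set of at most $R'$ genes such that $P_s\phi-P'_s\phi$ varies by at most $\theta/2$ within each pattern on that set. Put $\mu'=\frac12(\delta/e)^{R'}$ and $\eta=\mu'\theta/4$.

Let $I_s$ be the set of indices $t$ followed by the waiting time $s$. Call a network $P'$ *consistent* with the data if
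$$\Big|\frac1{|I_s|}\sum_{t\in I_s}\psi(X_t)\big(\phi(X_{t+1})-P'_s\phi(X_t)\big)\Big|\le\eta$$
for both values of $s$, all such $\phi$, and all indicators $\psi$ of patterns on at most $R'$ genes.

As in Proposition 1, Azuma's inequality shows that $O(\log n)$ observations give the following with probability at least $1-1/n$. The true network is consistent, and every such pattern has frequency at least $\mu'$ in each $I_s$.

For any consistent $P'$, subtracting the two consistency conditions then gives
$$\|P_s\phi-P'_s\phi\|\le\theta/2+2\eta/\mu'=\theta.$$
By Proposition 2, all its rates are within $\varepsilon$ of the true rates. Since $\varepsilon<\delta/4$ and regulators in both networks have effect at least $\delta$, the wirings agree. So any consistent network is a correct output. □

## 5 Discussions

We have shown that the logarithmic bound of [1] extends to a single slowly observed trajectory of a noisy asynchronous network, provided the waiting times are suitably irregular. For Boolean and probabilistic genes under jittered observation, the exponent of $n$ in the running time no longer depends on the indegree.

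Theorems 1 and 2 also allow each reported value to be wrong independently with a known probability $\epsilon_0<1/2$. In the multilinear expansion of each $\phi_l$, multiply the terms of degree $k$ by $(1-2\epsilon_0)^{-k}$. The products in Proposition 1 then have the same conditional means and remain bounded.

The results concern growth with $n$, and we do not claim that the algorithms are practical. Their constants are very large, and $\gamma$, $\rho$ and the constant of Theorem 5 come from compactness arguments. We have made no computational experiments.

Three questions remain. The first is whether the necessary number of observations is singly or doubly exponential in $\tau$. The second is whether Theorem 2 holds for arbitrary rate tables, for which Lemma 2 fails. The third is what can be identified when some genes are never measured.
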